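# A CUBE-TRACE CLIQUE IN THE DUPLICATE-FREE CONTRADICTION GRAPH FORCES VC DIMENSION $m/2+\Theta(\sqrt{m\log m})$, AND NO MORE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campbell, Ibaibarriaga and Reyzin showed that a cube-trace clique of size $2^m$ in the order-$m$ contradiction graph of a class $H$ forces $\mathrm{VC}(H)\ge m$. For the duplicate-free graph, Korea Superintelligence Labs found classes of VC dimension $m-1$ with such a clique at every $m\ge4$, and asked whether more than one dimension can be lost. We show that almost half of the dimensions can be lost, and we find the order of the correction: the least possible VC dimension is $m/2+\Theta(\sqrt{m\log m})$. The coefficient of $\sqrt{m\ln m}$ lies between $1/2-o(1)$ and $1/\sqrt2+o(1)$. Our examples, like the earlier ones, have $2^m$ concepts on $m+1$ points. They combine a patching construction with a random code for localized errors. The lower bound holds over every domain and comes from a tree attached to the clique. We also show that the supports of a cube-trace clique span at most $m+1$ points, and we replace the computer search at order three by a short proof.

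## 1. Introduction

A class $H\subseteq\{0,1\}^X$ has a *contradiction graph* $G_m(H)$ for each sample length $m$. The vertices are the labeled samples of length $m$ that $H$ realizes, and an edge joins two samples that disagree at a common point. These graphs were introduced by Alon, Moran, Schefler and Yehudayoff [3]. Campbell, Ibaibarriaga and Reyzin [2] proved that $\mathrm{VC}(H)\ge m$ exactly when $G_m(H)$ has a *cube-trace clique*. This is a clique indexed by $\{0,1\}^m$ in which the non-neighbours of every vertex of the graph form a subcube.

Let $G^{\ne}_m(H)$ be the subgraph induced on the samples with $m$ distinct points. The main theorem of Korea Superintelligence Labs [1] says that a cube-trace clique in $G_m^{\neq}(H)$ still forces $\mathrm{VC}(H)\ge m$ for $m\le3$, but that for every $m\ge 4$ one occurs in a class of VC dimension $m-1$. The size of this failure is measured by

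$$\nu(m)=\min\{\mathrm{VC}(H): G_m^{\ne}(H)\text{ has a cube-trace clique of size }2^m\},$$

where the domain and the class are arbitrary. The second half of the following question is the first open problem in Section 13 of [1].

**Question 1.1.** How does $\nu(m)$ grow? Is $\nu(m)\ge m-1$?

The inequality fails for every $m\ge11$, by an explicit example (Proposition 7.2). For large $m$ it fails by an amount linear in $m$.

**Theorem** (upper bound; Theorem 8.2). *For every $m\ge1$ there is a class $H$ of $2^m$ concepts on $m+1$ points such that $G_m^{\ne}(H)$ has a cube-trace clique and*
$$\mathrm{VC}(H)\le \frac m2+\sqrt{\frac m2\ln(100m)}+7 .$$

On $m+1$ points, each clique member omits one point. In the examples of [1] only two points are ever omitted. We allow every point to be omitted, each on its own region of the index cube. Any regions that are far enough apart can be patched into one cube-trace clique, and large faces inside the regions prevent shattering. A random choice gives regions with faces of dimension nearly $m/2$ in all the directions needed.

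**Theorem** (lower bound; Theorem 5.2 and Corollary 5.3). *Let $X$ be any set. If $G_m^{\ne}(H)$ has a cube-trace clique and $\mathrm{VC}(H)=d$, then*
$$\sum_{j>d}(j-d)\binom{m+1}{j}\le 2^{m+1}.$$
*Hence $\nu(m)\ge \frac m2+\frac12\sqrt{m\ln m}-4\sqrt m$ for all large $m$.*

We first show that a loss can occur only when $|X|=m+1$. The Sauer–Shelah lemma then gives $d\ge m/2$, but no more. To obtain the second term we map the clique to a tree. The tree divides the labelings that are not chosen realizers into disjoint parts, and counting faces in each part separately produces the weight $j-d$.

The same arguments settle the second and third open problems of [1]. Not every counterexample belongs to the family $K(m,c,\gamma)$ of that paper (Section 7.2), and the supports always span at most $m+1$ points (Proposition 3.2). Section 6 gives a proof by hand of the order-three theorem, which is computer-assisted in [1].

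The closest earlier work is [1]. We take from it the description of cliques as subcube partitions and the reduction to one realizer per clique member. Our patching construction extends its use of interior nodes. The revised version of [2] observes that no dimension is lost over an infinite domain. The random choice in Section 8 adapts the method of Bassalygo, Gelfand and Pinsker [4] for errors whose possible positions are known to the sender. The face count uses the reverse Sauer inequality of Bollobás and Radcliffe [5]. We know of no earlier upper bound on $\nu(m)$ below $m-1$.

## 2. Preliminaries

Throughout, $m\ge1$, $\Omega=\{0,1\}^X$, and $Q_m=\{0,1\}^m$ is the index cube. Addition in both cubes is modulo 2, and $e_x$, $e_i$ are unit vectors. Two points of a cube are *neighbours* if their Hamming distance is one.

**2.1. Samples and cliques.** A duplicate-free $m$-sample $S$ labels the points of an $m$-element set $\operatorname{supp}(S)\subseteq X$. The order of its entries will play no role. Let $C(S)\subseteq\Omega$ be the set of labelings that extend $S$. A member of $C(S)\cap H$ is a *realizer* of $S$. The vertices of $G_m^{\ne}(H)$ are the samples that have a realizer, and $S,T$ are adjacent exactly when $C(S)\cap C(T)=\emptyset$.

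**Definition 2.1** ([2], [1]). A *cube-trace clique* of $G_m^{\ne}(H)$ is a family $(S_\sigma)_{\sigma\in Q_m}$ of pairwise adjacent vertices such that, for every vertex $T$, the *trace*
$$\{\sigma: S_\sigma\text{ is not adjacent to }T\}$$
is a nonempty subcube of $Q_m$.

The $2^m$ sets $C(S_\sigma)$ are disjoint. Each accounts for a fraction $2^{-m}$ of the labelings of the finite union of the supports, so they partition $\Omega$ ([1], Proposition 7.1). Define
$$\pi:\Omega\to Q_m\qquad\text{by}\qquad w\in C(S_{\pi(w)}).$$
The trace of a vertex $T$ is then $\pi(C(T))$. If all the $S_\sigma$ have the same support, they are its $2^m$ labelings, and it is shattered.

**2.2. Faces.** For finite $K\subseteq X$, let $\langle K\rangle$ be the span of $\{e_x:x\in K\}$. A *face with direction $K$* is a set $w+\langle K\rangle$. We use the same terms in $Q_m$. For $B\subseteq\Omega$, let $\operatorname{dir}(B)$ be the family of directions of the faces contained in $B$. It is closed under taking subsets. When $X$ is finite,
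$$R\text{ is not shattered by }H\iff X\setminus R\in\operatorname{dir}(\Omega\setminus H).\tag{1}$$

**Lemma 2.2** (reverse Sauer inequality [5]). *If $X$ is finite and $B\subseteq\Omega$, then $|\operatorname{dir}(B)|\le|B|$.*

*Proof.* Induct on $|X|$; the case $X=\emptyset$ is clear. Let $B^0,B^1\subseteq\{0,1\}^{X\setminus\{x\}}$ be the two slices of $B$ at a point $x$. A direction of $B$ that avoids $x$ lies in $\operatorname{dir}(B^0)\cup\operatorname{dir}(B^1)$. A direction that contains $x$ lies, once $x$ is deleted, in $\operatorname{dir}(B^0)\cap\operatorname{dir}(B^1)$. So $|\operatorname{dir}(B)|\le|\operatorname{dir}(B^0)|+|\operatorname{dir}(B^1)|\le|B|$. □

## 3. The supports of a cube-trace clique

Fix a cube-trace clique $(S_\sigma)$ of $G_m^{\ne}(H)$.

**Lemma 3.1.** *Let $h$ be a realizer of $S_\sigma$.*

(a) *If $W\subseteq X$ is finite and $|X\setminus W|\ge m$, then $\pi(h+\langle W\rangle)$ is a subcube.*

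(b) *If $|X|\ge m+1$, then $x\mapsto\pi(h+e_x)$ is a bijection from $\operatorname{supp}(S_\sigma)$ onto the neighbours of $\sigma$.*

*Proof.* (a) An index $\tau$ lies in $\pi(h+\langle W\rangle)$ exactly when $S_\tau$ agrees with $h$ outside $W$. This set of indices is therefore the intersection of the traces of the vertices $h|_R$, over all $m$-subsets $R$ of $X\setminus W$. These traces are subcubes containing $\sigma$, so their intersection is a subcube.

(b) Let $x\in\operatorname{supp}(S_\sigma)$ and $\tau=\pi(h+e_x)$. Then $\tau\ne\sigma$, and $\{\sigma,\tau\}$ is a subcube by (a). Thus $\tau$ is a neighbour of $\sigma$. The only point at which $S_\tau$ disagrees with $h$ is $x$, so the map is injective. Both sets have $m$ elements. □

**Proposition 3.2.** *If $|X|\ne m+1$, all the $S_\sigma$ have the same support, and $\mathrm{VC}(H)\ge m$. In particular, over any domain the supports span at most $m+1$ points.*

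*Proof.* The case $|X|=m$ is immediate, so let $|X|\ge m+2$. Let $h$ realize $S_\sigma$ and let $\tau$ be a neighbour of $\sigma$. By Lemma 3.1(b), $\tau=\pi(h+e_x)$ for some $x\in\operatorname{supp}(S_\sigma)$.

Take $y\notin\operatorname{supp}(S_\sigma)$ and put $\rho=\pi(h+e_x+e_y)$, so $\rho\neq\sigma$. Since $\pi(h+e_y)=\sigma$, we have
$$\pi(h+\langle\{x,y\}\rangle)=\{\sigma,\tau,\rho\}.$$
This is a subcube by Lemma 3.1(a), so it does not have three elements. Hence $\rho=\tau$, and therefore $y\notin\operatorname{supp}(S_\tau)$. It follows that neighbouring indices have equal supports, and $Q_m$ is connected. □

## 4. The tree of a cube-trace clique

In this section $|X|=m+1$. Let $f(\sigma)$ be the point omitted by $S_\sigma$. Choose a realizer $h_\sigma$ of each $S_\sigma$, and put
$$u_\sigma=h_\sigma+e_{f(\sigma)},\qquad B=\{u_\sigma:\sigma\in Q_m\}.$$
Thus $\pi^{-1}(\sigma)=\{h_\sigma,u_\sigma\}$, $|B|=2^m$ and $\Omega\setminus H\subseteq B$. By Lemma 3.1(b) there is a bijection $\lambda_\sigma:[m]\to X\setminus\{f(\sigma)\}$ with
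$$\pi(h_\sigma+e_{\lambda_\sigma(i)})=\sigma+e_i .$$

**4.1. Edges and squares.**

**Lemma 4.1.** *Let $\tau=\sigma+e_j$ and $x=\lambda_\sigma(j)$. Then $\lambda_\tau(j)=x$, and one of the following holds:*

- *$h_\tau=h_\sigma+e_x$;*
- *$f(\sigma)=f(\tau)$ and $h_\tau=h_\sigma+e_x+e_{f(\sigma)}$.*

We call $x$ the *label* of the edge $\sigma\tau$. The edge is *straight* in the first case and *twisted* in the second. The edges at $\sigma$ have distinct labels, all different from $f(\sigma)$.

*Proof.* Put $x'=\lambda_\tau(j)$. We have $h_\sigma+e_x\in\pi^{-1}(\tau)$ and $h_\sigma\notin\pi^{-1}(\tau)$, so $x\ne f(\tau)$. Similarly $x'\ne f(\sigma)$. The set on which $h_\sigma$ and $h_\tau$ differ is therefore $\{x\}$ or the pair $\{x,f(\tau)\}$. By symmetry it is also $\{x'\}$ or the pair $\{x',f(\sigma)\}$. As $x\ne f(\sigma)$, we get $x=x'$, and in the case of a pair also $f(\sigma)=f(\tau)$. □

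**Lemma 4.2.** *Suppose that two opposite edges of a square of $Q_m$ have different labels. Then both are twisted, and the label of each is the point omitted at the ends of the other.*

*Proof.* Add the four differences $h_\sigma+h_\tau$ around the square. The sum is zero. It has one unit vector for each label and one extra unit vector for each twisted edge, so the number of twisted edges is even.

If the extra vectors cancel, every label occurs an even number of times. Consecutive labels are distinct, so opposite labels are equal, contrary to the hypothesis.

Twisted edges with a common end contribute the same extra vector. So there are exactly two twisted edges $E,E'$, they are opposite, and the points $a,b$ omitted at their respective ends are different. The four label vectors sum to $e_a+e_b$. Every edge other than $E'$ has an end on $E$ and cannot have label $a$. Thus $E'$ has label $a$, and likewise $E$ has label $b$. The other two labels are then equal, so $E,E'$ are the edges in the statement. □

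**4.2. Charts.** A *chart* is a map $P:\Omega\to Q_m$ of the form
$$P(w)_i=w(\lambda(i))+\varepsilon_i,$$
where $\lambda:[m]\to X$ is injective and $\varepsilon\in Q_m$. Its *colour* $c(P)$ is the one point it does not read.

Two charts $P,P'$ are *adjacent* if they have different colours and differ in exactly one coordinate function. In that coordinate $P$ reads $c(P')$ and $P'$ reads $c(P)$. Their *wall* is the set $\{w:P(w)=P'(w)\}$. It is given by fixing the value of $w(c(P))+w(c(P'))$, so:

(W) Flipping $w$ at $c(P)$ or at $c(P')$ changes whether $w$ is on the wall. Flipping any other point does not.

Let $P_\sigma$ be the chart with $\lambda=\lambda_\sigma$ and $P_\sigma(h_\sigma)=\sigma$. Its colour is $f(\sigma)$.

**Lemma 4.3.** *Let $\tau=\sigma+e_j$.*

(a) *If $f(\sigma)=f(\tau)$, then $P_\sigma=P_\tau$.*

(b) *If $f(\sigma)\ne f(\tau)$, then $\sigma\tau$ is straight, the charts $P_\sigma,P_\tau$ are adjacent, and $h_\sigma,h_\tau$ lie on their wall. Moreover, for some $i\ne j$ the edges $\{\sigma,\sigma+e_i\}$ and $\{\tau,\tau+e_i\}$ are twisted, with labels $f(\tau)$ and $f(\sigma)$ respectively.*

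*Proof.* Lemma 4.1 gives $P_\sigma(h_\tau)=\tau$ and $P_\tau(h_\sigma)=\sigma$. So the two charts agree at $h_\sigma$ and at $h_\tau$. In particular, their $i$-th coordinate functions coincide whenever $\lambda_\sigma(i)=\lambda_\tau(i)$.

If $\lambda_\sigma(i)\ne\lambda_\tau(i)$, then $i\ne j$. By Lemma 4.2, the two edges in direction $i$ are twisted, with $\lambda_\sigma(i)=f(\tau)$ and $\lambda_\tau(i)=f(\sigma)$. There is thus at most one such $i$, and there is one exactly when $f(\sigma)\ne f(\tau)$. In that case $\sigma\tau$ is straight by Lemma 4.1. □

**4.3. The tree.** Adjacency makes the charts into a graph, which has cycles. The next proposition lifts the map $\sigma\mapsto P_\sigma$ to the universal cover of that graph.

**Proposition 4.4.** *There are a rooted tree $\mathcal T$, a chart $P_v$ for each node $v$, and a map $\theta:Q_m\to\mathcal T$ such that:*

- *adjacent nodes have adjacent charts;*
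- *$P_{\theta(\sigma)}=P_\sigma$ for every $\sigma$;*
- *neighbours $\sigma,\tau$ have equal images if $f(\sigma)=f(\tau)$, and adjacent images otherwise.*

*Proof.* Let $\mathcal T$ be the tree of non-backtracking walks of charts that start at $P_{(0,\dots,0)}$. The parent of a walk is obtained by deleting its last step, and $P_v$ is the last chart of $v$.

By Lemma 4.3, a walk in $Q_m$ gives a sequence of charts in which consecutive terms are equal or adjacent. Reduce the sequence by the rules $PP\to P$ and $PP'P\to P$. Define $\theta(\sigma)$ to be the reduced sequence of a walk from $(0,\dots,0)$ to $\sigma$. All three assertions follow once this is independent of the walk. Two walks in $Q_m$ with the same ends are related by inserting and deleting backtracks and boundaries of squares. It therefore suffices to show that the boundary of a square reduces to a single chart.

Extend $\lambda_\sigma$ to a bijection $\{0,\dots,m\}\to X$ by $\lambda_\sigma(0)=f(\sigma)$. Each change of chart multiplies this bijection on the right by a transposition $(0\ i)$. So the number of changes around a square is even. If it is zero or two, the sequence reduces to a single chart.

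If there are four changes, then $(0\ i_1)(0\ i_2)=(0\ i_4)(0\ i_3)$. Either $i_1=i_2$, or both sides are 3-cycles and evaluation at $0$ gives $i_2=i_3$. In both cases two opposite corners $\rho$ and $\tau=\rho+e_j+e_{j'}$ have $\lambda_\rho=\lambda_\tau$. All four edges are straight, so
$$h_\tau=h_\rho+e_{\lambda_\rho(j)}+e_{\lambda_\tau(j')}.$$
This gives $P_\rho(h_\tau)=\tau$, and hence $P_\rho=P_\tau$. The sequence around the square has the form $P,P',P,P'',P$, which reduces to $P$. □

Write $c(v)=c(P_v)$. The wall of an edge of $\mathcal T$ is the wall of its two charts. We transfer $\theta$ to $B$ by setting $\theta(u_\sigma)=\theta(\sigma)$. Then
$$u+e_{c(\theta(u))}\notin B\qquad\text{for every }u\in B.\tag{2}$$

**Lemma 4.5.** *Let $u,u'\in B$ be neighbours in $\Omega$. Then either $\theta(u)=\theta(u')$, or these two nodes are joined by an edge whose wall contains neither $u$ nor $u'$.*

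*Proof.* Write $u=u_\sigma$ and $u'=u_\tau=u+e_x$. By (2), $x\ne f(\sigma)$. So $\rho=\pi(h_\sigma+e_x)$ is a neighbour of $\sigma$.

If $f(\rho)=f(\sigma)$, then $\pi^{-1}(\rho)$ also contains $h_\sigma+e_x+e_{f(\sigma)}=u'$. Thus $\tau=\rho$, and $\theta(\tau)=\theta(\sigma)$.

Otherwise $\sigma\rho$ is straight, so $h_\rho=h_\sigma+e_x$ and $u'=h_\rho+e_{f(\sigma)}$. As $f(\sigma)\ne f(\rho)$, the index $\tau=\pi(u')$ is the neighbour of $\rho$ along the edge labeled $f(\sigma)$. That edge is twisted, because $h_\tau\ne u'$. Hence $f(\tau)=f(\rho)$, and $\theta(\tau)=\theta(\rho)$ is adjacent to $\theta(\sigma)$. The points $h_\sigma,h_\rho$ are on the corresponding wall by Lemma 4.3(b). Flipping them at $f(\sigma)$ gives $u,u'$, which are off the wall by (W). □

## 5. The lower bound

**5.1. A partition of $B$.** Keep the notation of Section 4. For a node $v$ other than the root, let $W_v$ be the wall of the edge from $v$ to its parent, and let $p(v)$ be the colour of the parent. For the root put $W_v=\Omega$, and read $\{p(v)\}$ as the empty set.

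Given $u\in B$, start at $\theta(u)$ and walk towards the root. Stop at the first node $v$ with $u\in W_v$, which may be $\theta(u)$ itself. Let $B_v$ be the set of those $u$ that stop at $v$. These sets partition $B$.

A face of $B$ may be spread by $\theta$ over many nodes. The next lemma shows that at least half of it nevertheless lies in a single $B_v$.

**Lemma 5.1.** *For each $K\in\operatorname{dir}(B)$ there is a node $v$ such that*
$$c(v)\notin K\qquad\text{and}\qquad K\setminus\{p(v)\}\in\operatorname{dir}(B_v).$$

*Proof.* Let $F\subseteq B$ be a face with direction $K$. By (2), no node of $\theta(F)$ has its colour in $K$.

Since $F$ is connected, Lemma 4.5 shows that $\theta(F)$ is a subtree and that every edge of this subtree is the image of an edge of $F$. Consider the wall of such an edge. Some point of $F$ is off it, by Lemma 4.5. Both colours of the edge lie outside $K$, so by (W) all of $F$ is off it.

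Let $v_0$ be the node of $\theta(F)$ nearest the root. Let $v$ be the first node on the path from $v_0$ to the root with $F\cap W_v\ne\emptyset$. The walk of any $u\in F$ reaches $v_0$, by the previous paragraph, and then reaches $v$. Hence $F\cap W_v\subseteq B_v$.

If $v=v_0$, we already know that $c(v)\notin K$. Otherwise $v$ is the parent of a node $v'$ with $F\cap W_{v'}=\emptyset$. Flipping a point of $F$ at $c(v)$ puts it on $W_{v'}$, and therefore outside $F$. So again $c(v)\notin K$.

Finally, by (W), the nonempty set $F\cap W_v$ is closed under flipping any point of $K\setminus\{p(v)\}$. It therefore contains a face with that direction. □

**5.2. The count.**

**Theorem 5.2.** *Let $X$ be any set. If $G_m^{\ne}(H)$ has a cube-trace clique and $\mathrm{VC}(H)=d$, then*
$$\sum_{j>d}(j-d)\binom{m+1}{j}\le2^{m+1}.$$

*Proof.* For $d\ge m$ the sum is at most one. Assume $d<m$, so that $|X|=m+1$ by Proposition 3.2, and put $k=m-d$. No $(d+1)$-set is shattered, so by (1) every $k$-set $K\subseteq X$ lies in $\operatorname{dir}(B)$. Choose a node $v(K)$ as in Lemma 5.1, and define
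$$\mathcal D_v=\{J: J\subseteq K\text{ for some $k$-set $K$ with }v(K)=v\}.$$
The map $J\mapsto J\setminus\{p(v)\}$ sends $\mathcal D_v$ into $\operatorname{dir}(B_v)$ and is at most two-to-one. By Lemma 2.2,
$$\sum_v|\mathcal D_v|\le2\sum_v|B_v|=2^{m+1}.$$

We claim that a set $J\subseteq X$ of size $s\le k$ belongs to $\mathcal D_v$ for at least $k-s+1$ nodes $v$. If there were at most $k-s$ such nodes, some $k$-set $K$ would contain $J$ and all their colours. Then $J\in\mathcal D_{v(K)}$, so $v(K)$ would be one of those nodes, and $c(v(K))\in K$. This contradicts the choice of $v(K)$. Consequently
$$\sum_{s=0}^{k}(k-s+1)\binom{m+1}{s}\le2^{m+1}.$$
Substitute $j=m+1-s$. □

**Corollary 5.3.** *For all sufficiently large $m$,*
$$\nu(m)\ge\frac m2+\frac12\sqrt{m\ln m}-4\sqrt m .$$

*Proof.* Put $n=m+1$, $d=\nu(m)$, $r=\lceil\sqrt n\rceil$ and $t=\lfloor \frac n2+\frac12\sqrt{n\ln n}-\sqrt n\rfloor$. For large $n$ we have $n/2\le t-r$ and $t\le n$.

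Suppose that $d\le t-2r$. Each of the $r$ terms of Theorem 5.2 with $t-r<j\le t$ is then at least $r\binom nt$. So $n2^{-n}\binom nt\le1$. On the other hand,
$$\frac{2(t-n/2)^2}{n}\le\frac12\ln n-2\sqrt{\ln n}+2,$$
and Stirling's formula gives
$$n2^{-n}\binom nt=(1+o(1))\sqrt{\frac{2n}{\pi}}\,\exp\Big(-\frac{2(t-n/2)^2}{n}\Big)\longrightarrow\infty .$$
For large $n$ this is a contradiction. Hence $d>t-2r\ge \frac n2+\frac12\sqrt{n\ln n}-3\sqrt n-3$, which implies the claim. □

## 6. Orders two and three without a computer

The following statement is due to [1] (Theorems 4.3 and 8.1); only the proof is new. It is not used later.

**Proposition 6.1.** *If $m\le3$ and $G_m^{\ne}(H)$ has a cube-trace clique, then $\mathrm{VC}(H)\ge m$.*

*Proof.* Suppose $\mathrm{VC}(H)<m$. Then $|X|=m+1$, the function $f$ is not constant, and by (1) the set $B$ contains an edge in every direction.

Take an edge $\sigma\tau$ with $a=f(\sigma)\ne b=f(\tau)$, and let $x$ be its label. Lemma 4.3(b) gives $m\ge2$ and a square of $Q_m$ whose four realizers are
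$$h_\sigma+\{0,e_x\}+\{0,e_a+e_b\}.$$
The four fibres of $\pi$ over this square fill the face $F=h_\sigma+\langle\{x,a,b\}\rangle$, and
$$B\cap F=h_\sigma+\{0,e_x\}+\{e_a,e_b\}.$$
Every edge in $B\cap F$ has direction $x$. If $m=2$, then $F=\Omega$, a contradiction.

Let $m=3$ and $X=\{x,a,b,z\}$. The fibres over the opposite square of $Q_3$ fill $F'=F+e_z$. The set $B\cap F'$ must contain edges in both directions $a$ and $b$.

Suppose $f$ is not constant on the opposite square. Apply the preceding argument to one of its edges on which $f$ changes. The label and the two omitted points of that edge differ from $z$, since both fibres lie in $F'$. So the resulting face is $F'$, and $B\cap F'$ has edges in only one direction, a contradiction.

Hence $f$ takes a constant value $g\ne z$ there. By (2), $B\cap F'$ has no edge in direction $g$, so $g=x$. The neighbour of $\sigma$ in the opposite square thus omits $x\ne a$. By Lemma 4.3(b), the edge at $\sigma$ labeled $x$ is twisted. But that edge is $\sigma\tau$, which is straight. □

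## 7. The patching construction

**7.1. Cores.** Let $X=\{0,1,\dots,m\}$. Define charts $\Pi_0,\dots,\Pi_m$ as follows. Put $\Pi_0(w)=(w(1),\dots,w(m))$. For $i\in[m]$, let $\Pi_i(w)$ be the same vector with $w(0)$ in place of $w(i)$. The colour of $\Pi_i$ is $i$.

A *system of cores* consists of sets $A_1,\dots,A_m\subseteq Q_m$, possibly empty, such that
$$A_i+e_i=A_i,\qquad \operatorname{dist}(A_i,A_l)\ge5\quad(i\ne l).$$
Here the distance is Hamming distance, and the distance to the empty set is infinite. Let $A_0$ be the set of points at distance at least 3 from all of $A_1,\dots,A_m$.

**Proposition 7.1.** *Every system of cores gives a class $H\subseteq\{0,1\}^X$ of $2^m$ concepts such that $G_m^{\ne}(H)$ has a cube-trace clique and:*

(a) *if $K\in\operatorname{dir}(A_0)$, then $K\in\operatorname{dir}(\Omega\setminus H)$;*

(b) *if $i\in[m]$, $K\in\operatorname{dir}(A_i)$ and $i\notin K$, then $K\cup\{0\}\in\operatorname{dir}(\Omega\setminus H)$.*

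*Proof.* *The clique.* For $i\in[m]$ let $C_i=\{\sigma:\operatorname{dist}(\sigma,A_i)\le1\}$. These sets are disjoint, and $C_i+e_i=C_i$. Let $C_0$ be the rest of $Q_m$. For $\sigma\in C_i$, $0\le i\le m$, let $S_\sigma$ be the sample on $X\setminus\{i\}$ with $C(S_\sigma)=\Pi_i^{-1}(\sigma)$.

For $i\ge1$ the vectors $\Pi_i(w)$ and $\Pi_0(w)$ differ at most in coordinate $i$, so one lies in $C_i$ exactly when the other does. Each $w$ therefore satisfies $\Pi_i(w)\in C_i$ for exactly one $i\in\{0,\dots,m\}$. The sets $C(S_\sigma)$ thus partition $\Omega$, the samples are pairwise adjacent, and
$$\pi(w)=\Pi_i(w)\qquad\text{whenever }\Pi_i(w)\in C_i.\tag{3}$$

*The class.* Extend $S_\sigma$ to a concept $h_\sigma$ by labeling its omitted point as follows. If $\operatorname{dist}(\sigma,A_l)\in\{1,2\}$ for some $l\in[m]$, use the label $\sigma_l$. There is at most one such $l$, since the cores are at distance at least 5. Otherwise use the label 0. Put $H=\{h_\sigma:\sigma\in Q_m\}$.

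A point at distance 1 from $A_l$ lies in $C_l$, and a point at distance 2 lies in $C_0$. In both cases the definition gives
$$h_\sigma(0)=h_\sigma(l)=\sigma_l.\tag{4}$$

*The traces.* A vertex of $G_m^{\ne}(H)$ is the restriction of some $h_\sigma$ to some $X\setminus\{x\}$. Its trace is $\{\sigma,\pi(w)\}$, where $w=h_\sigma+e_x$. Let $\sigma\in C_i$. If $x=i$, the trace is $\{\sigma\}$. Otherwise $\tau=\Pi_i(w)$ is a neighbour of $\sigma$, and it suffices to show that $\pi(w)=\tau$.

If $\tau\in C_i$, this is (3). If not, then one of $\sigma,\tau$ lies in $C_0$ and the other in some $C_l$ with $l\ge1$, because $C_1,\dots,C_m$ are at mutual distance at least 3. So $\operatorname{dist}(\sigma,A_l)\in\{1,2\}$. Since $C_l+e_l=C_l$, we have $\tau=\sigma+e_j$ with $j\ne l$, and hence $x=j\notin\{0,l\}$. By (4), $w(0)=w(l)$. Thus $\Pi_0(w)=\Pi_l(w)=\tau$, and (3) gives $\pi(w)=\tau$.

*The faces.* For $0\le i\le m$ and $\sigma\in A_i$, we have $\sigma\in C_i$ and $h_\sigma(i)=0$. So $H$ is disjoint from
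$$\{w:\Pi_i(w)\in A_i,\ w(i)=1\}.$$
For $i=0$ this set is a copy of $A_0$, which gives (a). For $i\ge1$ it is a copy of $A_i$ with coordinate $i$ renamed $0$. Since $A_i+e_i=A_i$, a face of $A_i$ with direction $K$ extends to one with direction $K\cup\{i\}$. This gives (b). □

Taking $m=4$ and the single nonempty core $A_1=\{0,1\}\times\{111\}$ recovers the class $H_4$ of [1], up to the names of the points.

**7.2. An explicit loss of two dimensions.**

**Proposition 7.2.** *For every $m\ge11$, $\nu(m)\le m-2$.*

*Proof.* Write $Q_m=Q_2\times Q_{m-2}$, and let $N_r(y)$ be the Hamming ball of radius $r$ about $y$ in $Q_{m-2}$. Pad the words
$$y_0=000000000,\qquad y_1=111111000,\qquad y_2=000111111$$
with zeros to length $m-2$. Any two of them are at distance 6. So
$$A_1=Q_2\times N_1(y_1),\qquad A_2=Q_2\times\{y_2\},$$
with all other cores empty, is a system of cores, and $A_0\supseteq Q_2\times N_2(y_0)$.

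By Proposition 7.1, every pair of points of $X$ lies in $\operatorname{dir}(\Omega\setminus H)$. The pairs inside $[m]$ come from $A_0$, the pairs $\{0,j\}$ with $j\ge2$ from $A_1$, and the pair $\{0,1\}$ from $A_2$. By (1), no $(m-1)$-set is shattered. □

Every class $K(m,c,\gamma)$ in Section 11 of [1] shatters the $m-1$ points common to all its clique members. The counterexamples just constructed therefore lie outside that family.

## 8. The upper bound

We now choose the cores at random, following the random-coding idea of [4]. There is one word for each core, and each direction $K$ needs only one suitable core with index outside $K$.

**Lemma 8.1.** *Let $k$ be an integer with*
$$0\le k\le\frac m2-6-\sqrt{\frac m2\ln(100m)} .$$
*There is a system of cores such that every $k$-set $K\subseteq[m]$ lies in $\operatorname{dir}(A_i)$ for some $i\in[m]\setminus K$.*

*Proof.* Choose $y_1,\dots,y_m\in Q_m$ independently and uniformly. Let $D_{il}$ be the set of coordinates where $y_i$ and $y_l$ differ. For a $k$-set $K$, define a graph $\Gamma_K$ on $[m]$ by joining distinct $i,l$ when
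$$|D_{il}\setminus K|-|D_{il}\cap K|\le6 .$$
This condition says that $|D_{il}\triangle K|\le k+6$. The set $D_{il}\triangle K$ is a uniform subset of $[m]$. Hoeffding's inequality [6] states that $\Pr[\mathrm{Bin}(m,\tfrac12)\le m/2-t]\le\exp(-2t^2/m)$ for $t\ge0$. Each edge therefore has probability at most $q=1/(100m)$.

Call $i$ *good for $K$* if $i\notin K$ and $i$ is isolated in $\Gamma_K$. If no index is good for $K$, then $\Gamma_K$ has at least $m-k\ge m/2$ non-isolated vertices. It then contains a forest with $s=\lceil m/4\rceil$ edges.

The vectors $y_i+y_l$ along the edges of a fixed forest are independent, as one sees by exposing each component outwards from a root. So the probability that no index is good for $K$ is at most
$$\binom{\binom m2}{s}q^s\le\Big(\frac{\mathrm e\,m^2q}{2s}\Big)^s\le\Big(\frac{2\mathrm e}{100}\Big)^s<16^{-s}\le2^{-m}.$$
There are at most $2^m$ sets $K$. We may therefore fix the words so that every $K$ has a good index.

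Define
$$A_i=\bigcup_{K:\ i\text{ good for }K}\big(y_i+\langle K\cup\{i\}\rangle\big).$$
Then $A_i+e_i=A_i$, and the required faces are present. It remains to check the distances. Let $i\ne l$ be good for $K$ and $K'$ respectively, and put $D=D_{il}$. The pair $il$ is an edge of neither $\Gamma_K$ nor $\Gamma_{K'}$, so
$$|D\cap K|\le\frac{|D|-7}{2},\qquad |D\cap K'|\le\frac{|D|-7}{2}.$$
At least five coordinates of $D$ therefore lie outside $K\cup K'\cup\{i,l\}$. On each of these, every point of $y_i+\langle K\cup\{i\}\rangle$ differs from every point of $y_l+\langle K'\cup\{l\}\rangle$. Hence $\operatorname{dist}(A_i,A_l)\ge5$. □

**Theorem 8.2.** *For every $m\ge1$ there is a class $H$ of $2^m$ concepts on $m+1$ points such that $G_m^{\ne}(H)$ has a cube-trace clique and*
$$\mathrm{VC}(H)\le\frac m2+\sqrt{\frac m2\ln(100m)}+7 .$$

*Proof.* Put $k=\big\lfloor \frac m2-6-\sqrt{\frac m2\ln(100m)}\big\rfloor$. It suffices to achieve $\mathrm{VC}(H)\le m-k$. If $k\le0$, any class from Proposition 7.1 will do, since it has only $2^m$ concepts.

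Otherwise apply Proposition 7.1 to the cores of Lemma 8.1. Then $K\cup\{0\}\in\operatorname{dir}(\Omega\setminus H)$ for every $k$-set $K\subseteq[m]$. Every $k$-subset of $X$ is contained in a set of this form, so it too lies in $\operatorname{dir}(\Omega\setminus H)$. By (1), no set of $m+1-k$ points is shattered. □

Together with Corollary 5.3, this answers Question 1.1.

**Corollary 8.3** (the growth of $\nu$). *As $m\to\infty$,*
$$\Big(\frac12-o(1)\Big)\sqrt{m\ln m}\ \le\ \nu(m)-\frac m2\ \le\ \Big(\frac1{\sqrt2}+o(1)\Big)\sqrt{m\ln m}.$$

## 9. What remains open

*What is the coefficient of $\sqrt{m\ln m}$?* We have not closed the gap between $1/2$ and $1/\sqrt2$. Theorem 5.2 requires a binomial tail of size at most $m^{-1/2+o(1)}$, while the union bound in Lemma 8.1 uses one of order $1/m$.

*At which order is a second dimension first lost?* Proposition 7.2 shows that this happens by order 11. We have not tried to make that order minimal.

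## 10. Verification

No result of this paper depends on a computation, and none has been checked in a proof assistant. Apart from Stirling's formula and Hoeffding's inequality, the facts taken from earlier work are proved where they are stated. In particular, the censuses of [1] are not used.
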